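\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\title{A \L{}ojasiewicz Gradient Inequality for Deep ReLU Networks of All Widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \L{}ojasiewicz gradient inequality turns a decrease of the training loss into a bound on the length of the optimization path. For deep networks its constants exist at each fixed width, but outside the lazy regime there has been no control on them as the width grows. We prove that one set of constants serves all widths. For a given sample and ReLU architecture, which may be fully connected, convolutional, residual or attention-based, the critical values at all widths lie in one finite set, and a single inequality holds wherever the spectral norms of the weights are bounded. The Euclidean length of every gradient flow path is at most a width-independent constant times the largest spectral norm along it. We remove the boundedness condition for training with weight decay, for interpolation of generic labels, and for fully connected networks with orthogonal inputs and generic labels. In these cases every infinite-width limit of training, including the feature-learning limit, converges as time goes to infinity.
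\end{abstract}

\section{Introduction}

A trained network is the end point of a path in parameter space, and much of what can be proved about it depends on the length of that path. \citet{liu2022} built a framework on this idea. They assume that a \L{}ojasiewicz gradient inequality holds along the whole trajectory, a condition they call the Uniform-LGI. From it they derive a convergence rate, a bound on the path length, and then a generalization bound. They also test the condition numerically, on networks ranging from a small perceptron to a wide residual network. Earlier, \citet{nagarajan2019} observed that the distance travelled in training hardly changes with the width, and asked whether this can be proved. Both works lead to the same question: \textit{do deep networks satisfy a \L{}ojasiewicz inequality whose constants are independent of the width?}

One line of work derives the inequality from tame geometry \citep{lojasiewicz1963,kurdyka1998,bolte2007,eberle2021}. It covers essentially every network and shows that bounded trajectories have finite length. A second line proves the inequality with exponent $1/2$ near an initialization whose tangent kernel is well conditioned \citep{du2019,chizat2019,liuzhu2022}. Neither answers the question, for three reasons:
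(1) the first treats one parameter space at a time, and its effective length bounds are exponential in the number of parameters \citep{dacunto2021};
(2) the second applies only while the kernel stays well conditioned, which is not guaranteed once the features move by a constant amount, as they do in the maximal update parametrization \citep{yang2021};
(3) there is no common compact set on which to compare different widths, since a random $m\times m$ layer of spectral norm one has Frobenius norm of order $\sqrt m$.

In this paper we answer the question positively for ReLU networks. The main step is an exact compression. At any parameter of an arbitrarily wide network, we construct a network of fixed width with the same loss, the same gradient norm, and no larger spectral norms. The narrow network changes from one instant to the next and does not follow a gradient flow. This does no harm, because the \L{}ojasiewicz inequality compares only the loss and the gradient norm.

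\textbf{Contributions.} There are three.
\begin{itemize}
\item We prove a \L{}ojasiewicz inequality that holds at all widths on every spectral norm ball (Theorem~\ref{thm:lgi}). It needs no assumption on the data or the initialization, and it holds near saddle points and spurious minima as well as near global minima.
\item We bound the Euclidean length of any gradient flow path by a constant times its largest spectral norm (Theorem~\ref{thm:opt}). The constant depends neither on the widths nor on the values in the sample. For fully connected networks, the norm of the output layer alone determines the length up to constants (Theorem~\ref{thm:last}).
\item We obtain width-independent length bounds without assuming boundedness in three settings (Theorems~\ref{thm:decay}, \ref{thm:interp} and~\ref{thm:orth}), and deduce the long-time convergence of infinite-width limits (Theorem~\ref{thm:limit}). The homogeneity of ReLU matters: with $\tanh$ units the length can be of order $\sqrt m$ (Proposition~\ref{prop:tanh}).
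\end{itemize}
These results concern the optimization half of the framework. Our constants are not explicit in the sample size, so we claim no new sample complexity bound. We also do not prove that the limit of training is a global minimum.

\section{Main Results}

Section~\ref{sec:setup} describes the networks and the dynamics. Section~\ref{sec:lgi} states the compression and the inequality, and Section~\ref{sec:opt} gives the consequences for gradient flow.

\subsection{Setup and Notations}\label{sec:setup}

We describe a model by the computation that produces its empirical loss on a sample $S=\{(x_i,y_i)\}_{i=1}^n$, in the manner of the tensor programs of \citet{yang2021}. Let $\phi(z)=\max\{z,0\}$ act entrywise. \textit{Definable} means definable in the o-minimal structure $\R_{\mathrm{an},\exp}$ \citep{vandendries1996}. This includes all functions built from arithmetic operations, roots, exponentials and logarithms.

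\begin{definition}[ReLU architecture]\label{def:arch}
An architecture consists of finitely many Euclidean spaces, trainable matrices $w=(W_1,\dots,W_P)$ between these spaces, and a list of nodes $z_1,\dots,z_K$, each a vector in one of the spaces. A space is either \textit{fixed}, with a prescribed dimension, or \textit{hidden}, with an arbitrary dimension called its width. The scalars form a fixed space. Each node is either a part of the sample, lying in a fixed space, or is obtained from earlier nodes by one of the following rules:
\begin{enumerate}
\item[(i)] $z_k=W_pz_i$;
\item[(ii)] $z_k=\phi(z_i)$, in the same space as $z_i$;
\item[(iii)] $z_k=z_i+z_j$ or $z_k=\ip{z_i}{z_j}$ with $z_i,z_j$ in the same space, or $z_k=z_iz_j$ with $z_i$ a scalar;
\item[(iv)] $z_k=\Psi_k(z_{i_1},\dots,z_{i_r})$, where all these nodes lie in fixed spaces, and $\Psi_k$ is definable and real analytic on an open set containing every possible value of its arguments.
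\end{enumerate}
The last node is the scalar loss $\Ls(w)$. The architecture is \textit{semialgebraic} if every $\Psi_k$ is.
\end{definition}

Thus the depth, the input dimension, the sample size and the loss function belong to the architecture, while the widths do not. Different hidden spaces may have unrelated widths, and a matrix may be used many times. We assume that the training loss is non-negative.

\begin{example}
The definition covers fully connected, residual and recurrent ReLU networks. A bias or an embedding table is a matrix defined on a fixed space. A convolution uses one matrix per filter offset, and its width is the number of channels. Leaky ReLU and max pooling are combinations of (ii) and (iii). Softmax attention with a fixed number of heads and tokens, and the normalization $z/\sqrt{\|z\|^2+\epsilon}$, combine (i), (iii) and (i$\mathrm{v}$). The squared loss and the cross-entropy loss are instances of (iv). Batch normalization, trainable entrywise gains and non-homogeneous hidden activations are not covered.
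\end{example}

\textbf{Notations.} We write $\|w\|$ for the Euclidean norm of the list of all parameters, and $\|w\|_\op$ for the largest spectral norm of $W_1,\dots,W_P$. Suppose that all widths equal $m$, which exceeds the fixed dimensions, and that the entries are independent $\mathcal N(0,\sigma^2/m)$. Then $\|w\|_\op\le3\sigma$ with probability at least $1-Pe^{-m/2}$. For a fully connected ReLU network, this initialization with a common learning rate is the maximal update parametrization.

The loss is not differentiable everywhere, so we need to say what a gradient is. Let $D_{ki}$ be the partial Jacobian of the rule for $z_k$ with respect to $z_i$. For rule (ii) we take the diagonal matrix with entries $\mathbf 1\{z_i>0\}$.

\begin{definition}[Generalized gradient]\label{def:grad}
The set $\G(w)$ consists of all $g=(g_1,\dots,g_P)$ obtained as follows. If $z_i$ is the argument of a ReLU, let $\nu_i$ be any vector supported on the zero coordinates of $z_i$. Otherwise let $\nu_i=0$. Put
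\begin{equation}\label{eq:back}
\bar z_K=1,\qquad \bar z_i=\nu_i+\sum_{k>i}D_{ki}^\top\bar z_k\quad(i<K),\qquad g_p=\sum_{\text{rules } z_k=W_pz_i}\bar z_kz_i^\top .
\end{equation}
\end{definition}

This is backpropagation with an arbitrary signal inserted at each kink. The set $\G(w)$ contains the Clarke subdifferential (Lemma~\ref{lem:chain}). A \textit{gradient flow with weight decay} $\lambda\ge0$ is a locally absolutely continuous curve such that
\begin{equation}\label{eq:flow}
-\dot w^{(t)}\in\G(w^{(t)})+\lambda w^{(t)}\qquad\text{for almost every }t\ge0 .
\end{equation}
We take $\lambda=0$ unless stated otherwise. Our results hold for every solution of \eqref{eq:flow}, and in particular for every Clarke subgradient flow.

\subsection{The Uniform-LGI Across Widths}\label{sec:lgi}

In the terminology of \citet{liu2022}, the Uniform-LGI holds on a set with constants $c>0$ and $\theta\in[1/2,1)$ if the gradient norm there is at least $c(\Ls-\Ls_{\min})^\theta$, where $\Ls_{\min}$ is the infimum of the loss on the set. The following result reduces inequalities of this kind to a single width. Put $N=2K(4K+1)$, and let $D$ be the number of parameters when all widths equal $N$.

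\begin{proposition}[Exact compression]\label{prop:comp}
Let $w$ be a parameter of any widths, and let $g\in\G(w)$. There is a linear map $\J$ from this parameter space to the parameter space $\R^D$ of width $N$ such that:
\begin{enumerate}
\item[(a)] $\Pi=\J^\top\J$ is an orthogonal projection, $\Pi g=g$, and $\|\J u\|_\op\le\|u\|_\op$ for all $u$;
\item[(b)] every node in a fixed space has the same value at $\J w$ as at $w$;
\item[(c)] $\J g\in\G(\J w)$. If $g$ is obtained with all $\nu_i=0$, then so is $\J g$.
\end{enumerate}
In particular, $\Ls(\J w)=\Ls(w)$ and $\|\J g\|=\|g\|$.
\end{proposition}

The proof is in Appendix~\ref{app:comp}. In each hidden space we select and rescale a bounded number of neurons so that the joint Gram matrix of the forward and backward vectors is unchanged. The selection commutes with ReLU and is an isometry on the span of these vectors. The weight matrices are then transported by these isometries. We can now state the main theorem.

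\begin{theorem}[One inequality for all widths]\label{thm:lgi}
Fix a ReLU architecture and a sample. There is a finite set $V\subset\R$ with $0\in V$ and the following property. For every $B>0$ there are $c>0$ and $\theta\in(1/2,1)$ such that, for all widths,
\begin{equation}\label{eq:lgi}
\|g\|\ge c\,\dist\big(\Ls(w),V\big)^\theta\qquad\text{whenever }\|w\|_\op\le B\text{ and }g\in\G(w).
\end{equation}
For a semialgebraic architecture one can take $c=c_0(1+B)^{-k}$, where $c_0>0$, $k\ge0$ and $\theta$ do not depend on $B$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Taking $g=0$ shows that $V$ contains the critical values of the loss at every width. If $v\in V$, then \eqref{eq:lgi} reads $\|g\|\ge c(\Ls-v)^\theta$ for losses slightly above $v$. So the last part of every path that stays in the ball satisfies the Uniform-LGI with the same constants. No common constant can be expected for entire paths, since a path may pass arbitrarily close to a saddle. The set $V$ accounts for these passages.

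\subsection{Optimization Results}\label{sec:opt}

\begin{theorem}[Optimization]\label{thm:opt}
For every ReLU architecture there is a constant $C$ such that, for all samples, all widths, every gradient flow and every $T>0$,
\begin{equation}\label{eq:length}
\int_0^T\|\dot w^{(t)}\|\,dt\ \le\ C\sup_{t\le T}\|w^{(t)}\|_\op .
\end{equation}
If $\|w^{(t)}\|_\op\le B$ for all $t$, then $w^{(t)}$ converges and its limiting loss belongs to $V$. Moreover, for each $\varepsilon>0$, the total time during which $\dist(\Ls(w^{(t)}),V)\ge\varepsilon$ is at most
\[
\frac{2|V|}{c^2(2\theta-1)}\,\varepsilon^{1-2\theta},
\]
where $V,c,\theta$ are given by Theorem~\ref{thm:lgi}.
\end{theorem}

The proof is in Appendix~\ref{app:main}, and Appendix~\ref{app:disc} gives a version for gradient descent. The two sides of \eqref{eq:length} use different norms. The ball $\{\|w\|_\op\le B\}$ has Euclidean diameter of order $B\sqrt m$, so even the resulting bound on $\|w^{(T)}-w^{(0)}\|$ is not automatic. Each gradient has bounded rank, but its row and column spaces move during training. The theorem also shows that all these training curves have their long plateaus at the same finitely many levels.

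\begin{remark}
The constant in \eqref{eq:length} must depend on $n$. Already for linear least squares it is at least of order $\sqrt n$ \citep{gupta2021}. The right side can also be unbounded in $T$, as for logistic regression on separable data \citep{soudry2018}.
\end{remark}

\section{Applications}

We now show how to control the spectral norms in Theorem~\ref{thm:opt}. Throughout this section the widths are arbitrary, and the only assumption on the initialization is
\[
\|w^{(0)}\|_\op\le B_0 .
\]
All proofs are in Appendix~\ref{app:apps}.

\subsection{Training with Weight Decay}

Weight decay erases the initialization, and for a random initialization this alone takes a path of length of order $\sqrt m$. The quantity to bound is therefore the learned part $\Delta^{(t)}=w^{(t)}-e^{-\lambda t}w^{(0)}$.

\begin{theorem}\label{thm:decay}
Fix a ReLU architecture, a sample, $\lambda>0$ and $B_0$. There is a constant $C$, independent of the widths, such that every solution of \eqref{eq:flow} satisfies
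\[
\int_0^\infty\|\dot\Delta^{(t)}\|\,dt\le C .
\]
\end{theorem}

The next example shows that smoothness cannot replace homogeneity. Its scaling is the feature-learning scaling of a two-layer network.

\begin{proposition}\label{prop:tanh}
Let $w=(u,v)\in\R^{2m}$, $f(w)=m^{-1/2}\sum_kv_k\tanh(\sqrt m\,u_k)$, $\Ls=(f-2)^2/2$ and $\lambda=1$. There is an initialization with $\|w^{(0)}\|\le1$ whose trajectory stays in $\{\|w\|^2\le5\}$ and has length at least $\lfloor m/20\rfloor/\sqrt{32m}$.
\end{proposition}

\textbf{Comparison.} At a fixed width, convergence of the Clarke flow with weight decay follows from coercivity and the inequality of \citet{bolte2007}. That argument works on a sublevel set whose radius and dimension both grow with the width. It also applies to $\tanh$ networks, so by Proposition~\ref{prop:tanh} it cannot give Theorem~\ref{thm:decay}.

\subsection{Interpolation of Generic Labels}

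Let $F(w)\in\R^n$ be the vector of predictions on fixed training inputs, computed without using the labels. Consider the squared loss $\Ls(w)=\|F(w)-y\|^2/(2n)$.

\begin{theorem}\label{thm:interp}
Suppose that the architecture is semialgebraic. For every $y$ outside a closed set of measure zero, there are $c,\varepsilon_0>0$ such that the following hold at all widths.
\begin{enumerate}
\item If $\Ls(w)\le\varepsilon_0$ and $g\in\G(w)$, then $(1+\|w\|_\op)\,\|g\|\ge c\,\Ls(w)^{1/2}$.
\item Suppose that a gradient flow has $\Ls(w^{(t_0)})\le\varepsilon_0$, and put $R=1+B_0+\sqrt{t_0\Ls(w^{(0)})}$. Then its total length is at most $2R$. It satisfies the Uniform-LGI for $t\ge t_0$ with exponent $1/2$ and constant $c/(2R)$, and
\[
\Ls(w^{(t)})\le\exp\Big(-\frac{c^2(t-t_0)}{4R^2}\Big)\Ls(w^{(t_0)}),\qquad t\ge t_0 .
\]
\end{enumerate}
\end{theorem}

\textbf{Comparison.} \citet{liuzhu2022} and \citet[Appendix E]{liu2022} obtain the exponent $1/2$ from the tangent kernel at initialization, and they also prove that the loss becomes small. Theorem~\ref{thm:interp} assumes that the loss reaches a fixed threshold, but the features may have changed arbitrarily before then. Its proof combines the compression with an asymptotic Sard theorem in the spirit of \citet{kos2000}.

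\subsection{Deep Fully Connected Networks}

Consider the scalar-output network and the loss
\begin{equation}\label{eq:mlp}
f(w,x)=W_L\,\phi\big(W_{L-1}\cdots\phi(W_1x)\big),\qquad \Ls(w)=\frac1n\sum_{i=1}^n\ell\big(f(w,x_i),y_i\big),
\end{equation}
where $\ell$ is as in rule (iv). Write $f_i(t)=f(w^{(t)},x_i)$. The length of the path can be read from these $n$ functions.

\begin{theorem}\label{thm:last}
There is a constant $C$, depending only on $L$, $n$, $\ell$ and the input dimension, such that every gradient flow for \eqref{eq:mlp} satisfies
\[
\rho_T-B_0\ \le\ \int_0^T\|\dot w^{(t)}\|\,dt\ \le\ C(\rho_T+B_0),
\]
where
\[
\rho_T^2:=\max_{t\le T}\|W_L^{(t)}\|^2=\|W_L^{(0)}\|^2+\max_{t\le T}\Big(-\frac2n\int_0^t\sum_{i=1}^nf_i\,\partial_1\ell(f_i,y_i)\,ds\Big).
\]
\end{theorem}

For orthogonal inputs, the polynomial dependence on $B$ in Theorem~\ref{thm:lgi} is strong enough to prove boundedness itself.

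\begin{theorem}\label{thm:orth}
Consider \eqref{eq:mlp} with $\ell(f,y)=(f-y)^2/2$. Suppose that the inputs are non-zero and pairwise orthogonal, and that the $2^n$ sums $\sum_{i\in I}y_i^2$, $I\subset\{1,\dots,n\}$, are distinct. Then every gradient flow converges, and its length is bounded by a constant depending only on $L$, $S$ and $B_0$. Each $f_i(t)$ tends to $y_i$ or to $0$.
\end{theorem}

\textbf{Comparison.} \citet[Proposition 3.6]{liu2022} treat two-layer networks by applying the classical inequality at the limit of the path, which presupposes that this limit exists. \citet{josz2023} prove boundedness for deep linear networks and for sigmoid networks of width one. For two-layer ReLU networks on orthogonal or nearly orthogonal inputs, \citet{boursier2022} and \citet{dana2025} prove convergence to zero loss from suitable initializations. Theorem~\ref{thm:orth} allows every depth, every width and every initialization. Zero loss is impossible in this generality, because all neurons may start inactive on some input.

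\subsection{Infinite-Width Limits}

An \textit{observable} $O(w)$ is a scalar computed from the same matrices by any finite list of the rules in Definition~\ref{def:arch}. Examples are the prediction at a test point and the inner product of the hidden features of two inputs. Fix an architecture, a sample and $\lambda\ge0$. Let $w_j^{(t)}$, $j\ge1$, be solutions of \eqref{eq:flow} of arbitrary widths with $\|w_j^{(0)}\|_\op\le B_0$.

\begin{theorem}\label{thm:limit}
Along a subsequence, $O(w_j^{(t)})$ and $\Ls(w_j^{(t)})$ converge locally uniformly in $t$ to functions $O_*(t)$ and $\Ls_*(t)$. Consider any such subsequence, and suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $\lambda>0$;
\item[(b)] $\lambda=0$, and the hypotheses of Theorem~\ref{thm:orth} hold;
\item[(c)] $\lambda=0$, the hypotheses of Theorem~\ref{thm:interp} hold, and $\inf_t\Ls_*(t)<\varepsilon_0$;
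\item[(d)] $\lambda=0$, and $\sup_T\limsup_j\sup_{t\le T}\|w_j^{(t)}\|_\op<\infty$.
\end{enumerate}
Then $O_*$ has finite total variation on $[0,\infty)$, so it converges as $t\to\infty$.

If in addition $\lambda=0$ and $\Ls_*(t)\to0$, then $\Ls(w_j^{(t)})\to0$ for all large $j$, and $O(w_j^{(t)})\to O_*(t)$ uniformly on $[0,\infty)$. In particular, the limits of large width and long time commute.
\end{theorem}

\textbf{Comparison.} The feature-learning limit of \citet{yang2021} concerns a fixed number of training steps. \citet{chizat2024} determine its long-time behavior for deep linear networks. For shallow networks, \citet{glasgow2026} obtain quantitative uniform-in-time approximation by assuming a decay rate for the mean-field loss. Theorem~\ref{thm:limit} is qualitative, but it applies to nonlinear networks of any depth and assumes no rate. We state it for subsequences because ReLU gradient flows need not be unique.

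\section{Related Works}

\textbf{\L{}ojasiewicz inequalities.} Our finite-dimensional argument follows \citet{kurdyka1998} and \citet{dacunto2021}, who compare gradient trajectories with a definable curve on which the gradient is nearly minimal. The chain rule for $\G$ is a variant of those of \citet{davis2020} and \citet{bolte2021}. Explicit exponents have recently been computed at global minima of linear networks and deep matrix factorization \citep{josz2026,elhishi2026}. Our exponent is not explicit, but the inequality covers nonlinear networks and all critical levels, with a multiplicative constant that is uniform in the width.

\textbf{Optimization with feature learning.} Several results identify the limit of infinite-width training as a global minimum under a convergence hypothesis, for example \citet{chizat2018} for two layers and \citet{chen2025} for deep networks. \citet{barboni2026} prove a local inequality for mean-field Transformers near well-chosen initializations. \citet{tsipory2026} obtain global convergence for deep networks when Gaussian noise is added to the updates. We study the noiseless flow, and we address its convergence rather than the optimality of its limit.

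\textbf{Relations between different widths.} \citet{jacot2022} use a Carath\'eodory argument on covariance matrices to show that order $n^2$ neurons per layer suffice for minima of the weight-regularized loss. Our selection of neurons uses the same idea. The new points are to preserve the backward pass as well, at an arbitrary parameter, and to do so without increasing spectral norms. The embedding principle of \citet{zhang2021} states that critical points of narrow networks persist in wider ones. Theorem~\ref{thm:lgi} complements it: over all widths, only finitely many critical values ever appear.

\section{Conclusion}

For a fixed sample, ReLU networks of all widths satisfy one \L{}ojasiewicz inequality on each spectral norm ball. This gives width-independent bounds on the optimization path, and long-time convergence of infinite-width training in several settings with no boundedness hypothesis. Two questions remain open. The first is to find data distributions for which the path length grows slowly enough with $n$ to yield a generalization bound. The second is to decide which of the finitely many levels in $V$ is reached from a Gaussian initialization.

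\appendix

\section{Proof of Proposition~\ref{prop:comp}}\label{app:comp}

We first record the basic properties of $\G$.

\begin{lemma}\label{lem:chain}
The set $\G(w)$ is an affine subspace containing the Clarke subdifferential of $\Ls$ at $w$. Along any absolutely continuous curve $w(t)$, for almost every $t$,
\[
\frac{d}{dt}\Ls(w(t))=\ip{g}{\dot w(t)}\qquad\text{for all }g\in\G(w(t)).
\]
In particular, a gradient flow with $\lambda=0$ satisfies $\dot\Ls=-\|\dot w\|^2$ almost everywhere.
\end{lemma}

\begin{proof}
The output of \eqref{eq:back} is an affine function of $(\nu_i)$, which ranges over a linear space. Replace each ReLU by a constant diagonal $0/1$ matrix that agrees with $D_{ki}$ on the coordinates where $z_i\ne0$ at $w$. Each such choice gives a function that is analytic near $w$ and has the same nodes at $w$. Its gradient at $w$ has the form \eqref{eq:back}. Near $w$, the loss is a continuous selection of these finitely many functions, so its Clarke subdifferential lies in the convex hull of their gradients \citep[Proposition 4.3.1]{scholtes2012}.

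Every node is locally Lipschitz in $w$, and so is absolutely continuous along the curve. An absolutely continuous function has derivative zero almost everywhere on its zero set. Hence, at almost every $t$, the curve and all nodes are differentiable, and each vanishing coordinate of a node has derivative zero. At such a time $\ip{\nu_i}{\dot z_i}=0$ for every admissible $\nu_i$. Also, $\dot z_k-\sum_{i<k}D_{ki}\dot z_i$ equals $\dot W_pz_i$ for a rule $z_k=W_pz_i$, and equals zero for all other nodes. Therefore
\[
\ip{g}{\dot w}=\sum_k\Big\langle\bar z_k,\ \dot z_k-\sum_{i<k}D_{ki}\dot z_i\Big\rangle=\dot z_K+\sum_{i<K}\ip{\nu_i}{\dot z_i}=\dot z_K .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:comp}]
Fix vectors $\nu_i,\bar z_i$ that produce $g$.

\textit{Selecting neurons.} Consider a hidden space $E_a=\R^{m}$. List all the vectors $z_k$, $\bar z_k$ and $\nu_k$ that lie in $E_a$, together with $W_p^\top\bar z_k$ for each rule $z_k=W_pz_i$ with $z_i\in E_a$. There are $q\le4K$ of them. Arrange them as the columns of a matrix with rows $\rho_1,\dots,\rho_m\in\R^q$. Their Gram matrix is $\sum_\alpha\rho_\alpha\rho_\alpha^\top$. Symmetric $q\times q$ matrices form a space of dimension at most $N$. By Carath\'eodory's theorem for cones, there are a set $A$ of at most $N$ indices and numbers $t_\alpha>0$ with
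\[
\sum_{\alpha=1}^m\rho_\alpha\rho_\alpha^\top=\sum_{\alpha\in A}t_\alpha^2\rho_\alpha\rho_\alpha^\top .
\]
Define $T_a:E_a\to\R^N$ by $T_az=(t_\alpha z_\alpha)_{\alpha\in A}$, padded with zeros. This map is an isometry on the span $U_a$ of the list. Since each $t_\alpha$ is positive, for all $z,z'\in E_a$ we have
\begin{equation}\label{eq:commute}
T_a\phi(z)=\phi(T_az),\qquad T_a\big(\mathbf 1\{z>0\}\circ z'\big)=\mathbf 1\{T_az>0\}\circ T_az',
\end{equation}
where $\circ$ is the entrywise product. For a fixed space, let $U_a=E_a$ and let $T_a$ be the identity.

\textit{Transporting the matrices.} Let $\Pi_a$ be the orthogonal projection onto $U_a$, and put $J_a=T_a\Pi_a$. Then $J_a^\top J_a=\Pi_a$. Let $\J$ send a matrix $W:E_a\to E_b$ to $J_bWJ_a^\top$. This does not increase the spectral norm, and $\J^\top\J$ is the orthogonal projection $W\mapsto\Pi_bW\Pi_a$. Each term $\bar z_kz_i^\top$ of $g_p$ is fixed by this projection. This proves (a).

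\textit{The two passes.} Let $z_k=W_pz_i$ be a rule with $W_p:E_a\to E_b$, and write $W_p'=J_bW_pJ_a^\top$. The vectors $z_i$ and $W_p^\top\bar z_k$ lie in $U_a$, while $z_k$ and $\bar z_k$ lie in $U_b$. Hence
\begin{equation}\label{eq:transport}
W_p'\,T_az_i=T_bz_k,\qquad (W_p')^\top T_b\bar z_k=T_aW_p^\top\bar z_k .
\end{equation}
We now omit the index of $T$. By induction on $k$, the nodes at $\J w$ are $Tz_k$. Rule (i) follows from \eqref{eq:transport}, rule (ii) from \eqref{eq:commute}, and rule (iii) from linearity and preservation of inner products. Rule (iv) involves only fixed spaces. This proves (b).

The vector $T\nu_i$ is supported on the zero coordinates of $Tz_i$, so it is admissible at $\J w$. Let $D'_{ki}$ be the Jacobians at $\J w$. We claim that
\[
(D'_{ki})^\top T\bar z_k=T\,D_{ki}^\top\bar z_k .
\]
For rules (i) and (ii), these are the second identities in \eqref{eq:transport} and \eqref{eq:commute}. For rule (iii), the vector $D_{ki}^\top\bar z_k$ is a sum of terms, each an inner product of two listed vectors or a listed vector multiplied by an unchanged scalar. For rule (iv) nothing changes. Thus $T\bar z_i$ and $T\nu_i$ solve \eqref{eq:back} at $\J w$. The resulting gradient has components $\sum(T\bar z_k)(Tz_i)^\top$, so it equals $\J g$. This proves (c).
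\end{proof}

The entries of a matrix are bounded by its spectral norm. With $\kappa=\sqrt D$, part (a) therefore gives
\begin{equation}\label{eq:kappa}
\|\Pi u\|=\|\J u\|\le\kappa\|u\|_\op,\qquad|\ip{g}{u}|=|\ip{g}{\Pi u}|\le\kappa\|g\|\,\|u\|_\op .
\end{equation}

\begin{lemma}\label{lem:obs}
On $\{\|w\|_\op\le B\}$, every observable, including $\Ls$, is bounded and is Lipschitz with respect to $\|\cdot\|_\op$, with constants independent of the widths.
\end{lemma}

\begin{proof}
Regard $O$ as the last node of an architecture. The two preceding proofs did not use non-negativity, so they apply to it. At the compressed width the ball is compact, so $O$ and its generalized gradient with all $\nu_i=0$ are bounded there. Proposition~\ref{prop:comp} transfers both bounds to all widths. Now integrate Lemma~\ref{lem:chain} along a segment and use \eqref{eq:kappa}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:lgi} and~\ref{thm:opt}}\label{app:main}

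Definable sets are closed under first-order operations, so infima, closures and derivatives of definable objects are definable. We use three further standard facts \citep[Sections 4 and 5]{vandendries1996}. Each remains true with all objects taken semialgebraic.
\begin{enumerate}
\item[(F1)] A definable family of non-empty sets has a definable selection.
\item[(F2)] For a definable family of maps $h_a:I_a\to\R^D$ with $I_a\subset\R$, there is an integer $M$ such that each $I_a$ is a union of at most $M$ points and open intervals, and on each of these intervals every coordinate of $h_a$ is $C^1$ and monotone. In particular, the finite members of a definable family of subsets of $\R$ have bounded cardinality.
\item[(F3)] Let $\R_{\mathrm{an}}$ be the structure generated by analytic functions restricted to compact boxes. If $h$ is definable in $\R_{\mathrm{an}}$ and positive on some interval $(0,s_0)$, then $h(s)\sim as^q$ as $s\downarrow0$, with $a>0$ and $q$ rational. In a family definable in $\R_{\mathrm{an}}$, only finitely many exponents $q$ occur.
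\end{enumerate}

The next lemma concerns width $N$ only. Fix $\lambda\ge0$ and put $\Ls_\lambda=\Ls+\frac\lambda2\|w\|^2$. Let $I_B$ be the image of $\{\|w\|_\op\le B\}$ under $\Ls_\lambda$. It is a compact interval. For $v\in I_B$, let
\[
\psi_B(v)=\inf\big\{\|g+\lambda w\|:\ \|w\|_\op\le B,\ \Ls_\lambda(w)=v,\ g\in\G(w)\big\}.
\]

\begin{lemma}\label{lem:finite}
There is a constant $C$, depending only on the architecture, with $\int_{I_B}dv/\psi_B(v)\le CB$. For fixed $S$ and $\lambda$, there is a finite set $V_\lambda\ni0$ such that, for each $B$,
\[
\psi_B(v)\ge c\,\dist(v,V_\lambda)^\theta\qquad(v\in I_B)
\]
with some $c>0$ and $\theta\in(1/2,1)$. In the semialgebraic case, $\theta$ can be chosen independently of $B$, with $c=c_0(1+B)^{-k}$.
\end{lemma}

\begin{proof}
Let $\epsilon>0$. By (F1), choose a feasible pair $(w(v),g(v))$ with $\|g(v)+\lambda w(v)\|\le\psi_B(v)+\epsilon$, definably in $(v,S,\lambda,B,\epsilon)$. By (F2), the curve $w(\cdot)$ has at most $M$ pieces, on each of which it is $C^1$ and coordinatewise monotone. Here $M$ depends only on the architecture. Each coordinate lies in $[-B,B]$, so $\int\|w'(v)\|\,dv\le2DMB$. Differentiating $\Ls_\lambda(w(v))=v$ with Lemma~\ref{lem:chain} gives, for almost every $v$,
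\[
1=\ip{g(v)+\lambda w(v)}{w'(v)}\le(\psi_B(v)+\epsilon)\,\|w'(v)\| .
\]
Dividing, integrating and letting $\epsilon\downarrow0$ proves the first assertion.

Now fix $S$ and $\lambda$. Let $Z_B$ be the set of limits of sequences $v_j\in I_B$ with $\psi_B(v_j)\to0$. The zero set of $\psi_B$ is definable and, by the integral bound, contains no interval. It is therefore finite. The function $\psi_B$ has finitely many discontinuities, so $Z_B$ is finite too. The sets $Z_B$ increase with $B$, and their cardinalities are bounded by (F2). Hence $V_\lambda=\{0\}\cup\bigcup_BZ_B$ is finite.

For fixed $B$, the arguments of each $\Psi_k$ range over a compact subset of its domain. So $\psi_B$ is definable in $\R_{\mathrm{an}}$. By (F3), on each side of a point $v_0\in V_\lambda$ within $I_B$, we have $\psi_B(v)\sim a|v-v_0|^q$. Integrability of $1/\psi_B$ forces $q<1$. Choose a rational $\theta\in(1/2,1)$ above all these exponents. The inequality then holds near $V_\lambda$. Away from $V_\lambda$, compactness and the definition of $Z_B$ give a positive lower bound for $\psi_B$.

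In the semialgebraic case, $\psi_B(v)$ is jointly semialgebraic in $(B,v)$. By (F3), only finitely many exponents occur as $B$ varies, so one $\theta$ works for all $B$. The largest admissible $c\le1$ is then a positive, non-increasing semialgebraic function of $B$. Applying (F3) in the variable $1/B$ bounds it below by $c_0(1+B)^{-k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lgi}]
Take $\lambda=0$ and $V=V_0$. Let $w$ have any widths, with $\|w\|_\op\le B$, and let $g\in\G(w)$. By Proposition~\ref{prop:comp}, the pair $(\J w,\J g)$ is feasible in the definition of $\psi_B(\Ls(w))$. Hence
\begin{equation}\label{eq:psi}
\Ls(w)\in I_B,\qquad\|g\|\ge\psi_B(\Ls(w)).
\end{equation}
Lemma~\ref{lem:finite} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $B>0$ bound $\|w^{(t)}\|_\op$ on $[0,T]$. Recall that $\dot\Ls=-\|\dot w\|^2$. Almost everywhere on $\{t:\Ls\in V\}$ we have $\dot\Ls=0$, and so $\dot w=0$. At almost every other time, \eqref{eq:psi} gives $\|\dot w\|\le-\dot\Ls/\psi_B(\Ls)$. The loss is absolutely continuous and non-increasing, so a change of variables yields
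\[
\int_0^T\|\dot w\|\,dt\le\int_{I_B}\frac{dv}{\psi_B(v)}\le CB .
\]
A path of finite length converges. At almost every time with $\dist(\Ls,V)\ge\varepsilon$, inequality \eqref{eq:lgi} gives $1\le-c^{-2}\dist(\Ls,V)^{-2\theta}\dot\Ls$. The measure of these times is therefore at most $2|V|c^{-2}\int_\varepsilon^\infty s^{-2\theta}ds$, which is the stated bound. Since it is finite for every $\varepsilon$, the limiting loss belongs to $V$.
\end{proof}

\section{Discrete Time Analysis}\label{app:disc}

Since the loss is not smooth, we take sufficient decrease as a hypothesis.

\begin{theorem}
Fix a ReLU architecture, a sample, $B$ and $\eta$. Let $w^{(t+1)}=w^{(t)}-\eta_tg^{(t)}$ with $g^{(t)}\in\G(w^{(t)})$ and $0<\eta_t\le\eta$. Suppose that $\|w^{(t)}\|_\op\le B$ and $\Ls(w^{(t+1)})\le\Ls(w^{(t)})-\eta_t\|g^{(t)}\|^2/2$ for all $t$. Then $\sum_t\|w^{(t+1)}-w^{(t)}\|$ is bounded by a constant independent of the widths.
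\end{theorem}

\begin{proof}
Consider a non-zero step of length $s$. Let $d>0$ be its decrease in loss, and let $e=\dist(\Ls(w^{(t)}),V)$. Sufficient decrease gives $s\le2d/\|g^{(t)}\|$ and $s\le\sqrt{2\eta d}$. If $d\le e$, use the first bound and \eqref{eq:lgi}. If $d>e$, use the second, together with $\theta>1/2$ and $d\le|I_B|$. In both cases $s\le Cd\max\{e,d\}^{-\theta}$. On the interval of loss values crossed by the step, $\dist(\cdot,V)\le2\max\{e,d\}$. So $s$ is at most $2C$ times the integral of $\dist(\cdot,V)^{-\theta}$ over that interval. These intervals have disjoint interiors and lie in $I_B$, where the integral is finite.
\end{proof}

\section{Proofs for Section 3}\label{app:apps}

In this section, $C$ denotes constants that depend only on the quantities fixed in the statement being proved, and never on the widths. By Lemma~\ref{lem:obs}, the initial loss is bounded in terms of the architecture, the sample and $B_0$.

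\subsection{Proof of Theorem~\ref{thm:decay}}

\begin{proof}
Write $s=e^{-\lambda t}$, $b=\kappa B_0$ and $g=-\dot w-\lambda w\in\G(w)$. Then $\dot\Delta=-g-\lambda\Delta$ and $\dot w=\dot\Delta-\lambda sw^{(0)}$.

\textit{Boundedness.} Let $E=\Ls(w)+\frac\lambda2\|\Delta\|^2$. By Lemma~\ref{lem:chain} and \eqref{eq:kappa},
\begin{align*}
\dot E=-\|\dot\Delta\|^2-\lambda s\ip{g}{w^{(0)}}
&\le-\|\dot\Delta\|^2+\lambda bs\big(\|\dot\Delta\|+\lambda\|\Delta\|\big)\\
&\le-\tfrac12\|\dot\Delta\|^2+Cs(1+E).
\end{align*}
The last step uses $\Ls\ge0$. Since $s$ is integrable, Gr\"onwall's inequality gives $E\le C$. Hence $\|\Delta\|\le C$, and $\|w\|_\op\le B$ for a width-independent $B$. Put $H=E+C_1s$ with $C_1$ large enough, and $u=(\|\dot\Delta\|^2+s)^{1/2}$. Then
\begin{equation}\label{eq:H}
0\le H\le C,\qquad\dot H\le-u^2/2 .
\end{equation}

\textit{An inequality for $H$.} At a given time, apply Proposition~\ref{prop:comp} to $(w,g)$. The compressed network has regularized loss $\hat E=\Ls(w)+\frac\lambda2\|\Pi w\|^2$, and
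\[
\|\J g+\lambda\J w\|=\big\|-\Pi\dot\Delta+\lambda s\,\Pi w^{(0)}\big\|\le\|\dot\Delta\|+\lambda bs\le Cu .
\]
By Lemma~\ref{lem:finite}, $\dist(\hat E,V_\lambda)\le Cu^{1/\theta}$. Since $\Pi g=g$, we have $(I-\Pi)\dot\Delta=-\lambda(I-\Pi)\Delta$. Also $\|\Pi w-\Pi\Delta\|\le bs$. Therefore
\[
|H-\hat E|\le C_1s+\frac\lambda2\|(I-\Pi)\Delta\|^2+\frac\lambda2\Big|\|\Pi\Delta\|^2-\|\Pi w\|^2\Big|\le\frac{\|\dot\Delta\|^2}{2\lambda}+Cs\le Cu^2 .
\]
For $u\le1$ this gives $\dist(H,V_\lambda)\le Cu^{1/\theta}$, because $\theta>1/2$. For $u>1$ the same bound holds because $H$ is bounded.

\textit{Length.} The function $H$ is strictly decreasing, so it meets $V_\lambda$ at only finitely many times. At almost every other time, \eqref{eq:H} gives
\[
\|\dot\Delta\|\le u\le-2\dot H/u\le-C\dist(H,V_\lambda)^{-\theta}\dot H .
\]
The integral of the right side is bounded, since $\theta<1$ and $H$ stays in a bounded interval.
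\end{proof}

\subsection{Proof of Proposition~\ref{prop:tanh}}

\begin{proof}
Put $a_k=\sqrt m\,u_k$, $b_k=\sqrt m\,v_k$ and $r=2-f$. The flow is
\[
\dot a_k=rb_k\sech^2a_k-a_k,\qquad\dot b_k=r\tanh a_k-b_k .
\]
Start from $a_k=b_k=\frac18\exp(-7^k)$ for $1\le k\le\lfloor m/20\rfloor$. Start the other neurons at zero, where they remain. The regularized loss is initially at most $5/2$, so $\|w\|^2\le5$ at all times. By Cauchy--Schwarz, $|f|\le\|v\|/\sqrt{20}\le1/2$. Thus $r\ge3/2$, and the non-zero neurons stay in the positive quadrant. This in turn gives $f\ge0$ and $r\le2$.

The sum $s_k=a_k+b_k$ satisfies $\dot s_k\le s_k$. As long as $s_k\le1/2$, the inequality $\tanh a\ge a\sech^2a$ gives
\[
\dot s_k\ge\big(\tfrac32\sech^2\tfrac12-1\big)s_k\ge s_k/6 .
\]
So $s_k\le1/4$ up to time $7^k$, and $s_k$ reaches $1/2$ by time $6(7^k+\log2)\le7^{k+1}$. The path therefore has length at least $1/\sqrt{32m}$ on each interval $[7^k,7^{k+1}]$. Summing over $k$ proves the claim.
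\end{proof}

\subsection{Proof of Theorem~\ref{thm:interp}}

\begin{proof}
For $r\in\R^n$, let $\G_r(w)$ be the set of generalized gradients of $\ip{r}{F(w)}$. Then $\G_{ar}=a\G_r$ for $a\ne0$, and $\G(w)=\G_{(F(w)-y)/n}(w)$. At width $N$, define
\[
A_\epsilon=\big\{F(w):\ (1+\|w\|)\|g\|\le\epsilon\text{ for some unit vector }r\text{ and some }g\in\G_r(w)\big\},
\]
and let $Y=\bigcap_{\epsilon>0}\overline{A_\epsilon}$. This set is closed and semialgebraic.

\textit{The set $Y$ has measure zero.} Otherwise it contains an open cube $Q$. Each $A_\epsilon$ is semialgebraic and dense in $Q$, so it has full measure in $Q$. By (F1), choose a witness $w_\epsilon(y)$ for each $y\in A_\epsilon\cap Q$, semialgebraically in $(\epsilon,y)$.

The function $\|w_\epsilon(y)\|$ is a root of a non-zero polynomial whose coefficients are polynomials in $(\epsilon,y)$. Write the leading coefficient as $\epsilon^k(a(y)+O(\epsilon))$, where $a$ is a non-zero polynomial. Choose a closed cube $Q'\subset Q$ on which $a$ does not vanish. Cauchy's bound on the roots of a polynomial gives $\|w_\epsilon(y)\|\le C\epsilon^{-k}$ on $Q'\cap A_\epsilon$ for all small $\epsilon$.

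Differentiate $F(w_\epsilon(y))=y$ along coordinate lines using Lemma~\ref{lem:chain}, whose exceptional null set can be chosen independently of $r$. For almost every $y\in Q'$, with its witnesses $r$ and $g$, we obtain $r_j=\ip{g}{\partial_jw_\epsilon}$ for all $j$. Since $\sum_j|r_j|\ge1$, it follows that
\[
\frac1\epsilon\le\sum_{j=1}^n\frac{\|\partial_jw_\epsilon\|}{1+\|w_\epsilon\|}\le\sum_{j=1}^n\sum_{\beta=1}^D\frac{|\partial_jw_{\epsilon,\beta}|}{1+|w_{\epsilon,\beta}|}.
\]
By (F2), the integral of the $(j,\beta)$ term along a segment of $Q'$ in direction $j$ is at most $2M\log(1+C\epsilon^{-k})$, with $M$ independent of $\epsilon$ and of the segment. Integrating over $Q'$ gives $1/\epsilon\le C\log(1/\epsilon)$, which is false for small $\epsilon$.

\textit{Part 1.} Let $y\notin Y$. Some neighborhood of $y$ is disjoint from some $A_\epsilon$. Hence, at width $N$,
\[
(1+\|w\|)\|g\|\ge\epsilon\|F(w)-y\|/n=\epsilon\sqrt{2\Ls(w)/n}
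\]
for all $g\in\G(w)$, whenever $\Ls(w)$ is small enough. For arbitrary widths, apply this to $(\J w,\J g)$ and use \eqref{eq:kappa}.

\textit{Part 2.} Decrease $\varepsilon_0$ so that $2\sqrt{\varepsilon_0}/c\le\log2$. By Cauchy--Schwarz, the length on $[0,t_0]$ is at most $\sqrt{t_0\Ls(w^{(0)})}\le R$. For $t\ge t_0$, put $M(t)=R+\int_{t_0}^t\|\dot w\|$, so that $M(t)\ge1+\|w^{(t)}\|_\op$. While $\Ls>0$, part 1 gives
\[
\frac{\dot M}{M}=\frac{-\dot\Ls}{M\|\dot w\|}\le\frac{-\dot\Ls}{c\sqrt{\Ls}} .
\]
If the loss reaches zero, the path is constant afterwards. So $M\le2R$ at all times, and the total length is at most $2R$. Part 1 now gives $\|g\|\ge c\sqrt{\Ls}/(2R)$ along the path. The rate follows from $\dot\Ls=-\|\dot w\|^2$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:last} and~\ref{thm:orth}}

Let $z_{l,i}$ be the output of $W_l$ on the input $x_i$, and let $\bar z_{l,i}$ be its backward vector. Write $h=\phi(z_{l,i})$, with backward vector $\bar h=W_{l+1}^\top\bar z_{l+1,i}$. The kink term in \eqref{eq:back} is orthogonal to $z_{l,i}$, so
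\[
\ip{\bar z_{l,i}}{z_{l,i}}=\ip{\bar h}{h}=\ip{\bar z_{l+1,i}}{z_{l+1,i}} .
\]
Consequently, for every layer $l$,
\begin{equation}\label{eq:euler}
\ip{\bar z_{l,i}}{z_{l,i}}=\frac1nf_i\,\partial_1\ell(f_i,y_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:last}]
Summing \eqref{eq:euler} over $i$ gives
\[
\frac{d}{dt}\|W_l\|^2=-\frac2n\sum_if_i\,\partial_1\ell(f_i,y_i)
\]
for every $l$. This is the balancedness identity of \citet{du2018}, and it gives the formula for $\rho_T$. The lower bound on the length holds because $W_L$ is a row vector, so that $\|W_L^{(0)}\|\le B_0$.

Let $\Lambda$ be the length on $[0,T]$. Each $\dot W_l$ has rank at most $n$, so $|\ip{W_l^{(0)}}{\dot W_l}|\le\sqrt nB_0\|\dot w\|$. For $t\le T$,
\begin{align*}
\|W_l^{(t)}-W_l^{(0)}\|^2&=\|W_l^{(t)}\|^2-\|W_l^{(0)}\|^2-2\ip{W_l^{(0)}}{W_l^{(t)}-W_l^{(0)}}\\
&\le\rho_T^2+2\sqrt nB_0\Lambda .
\end{align*}
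Theorem~\ref{thm:opt} now gives $\Lambda\le C(B_0+\rho_T+\sqrt{B_0\Lambda})$. Since $\Lambda$ is finite, the upper bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orth}]
Write $g=-\dot w$, $f=(f_i)$ and $r=f-y$. These last two vectors are bounded, since the loss does not increase. Put $M(t)=1+B_0+\int_0^t\|g\|$, which is at least $1+\|w^{(t)}\|_\op$. We must bound $M$.

\textit{Consequences of orthogonality.} The first component of $g$ satisfies $g_1x_i=\|x_i\|^2\bar z_{1,i}$. Let $a_i=\|W_1x_i\|^2/\|x_i\|^2$. Then \eqref{eq:euler} gives
\begin{equation}\label{eq:ai}
|r_if_i|\le nM\|g\|,\qquad\dot a_i=-2r_if_i/n .
\end{equation}
For $I\subset\{1,\dots,n\}$, let $f^I$ be the vector equal to $0$ on $I$ and to $y$ off $I$. Its loss is $v_I=\sum_{i\in I}y_i^2/(2n)$. The numbers $v_I$ are distinct, so no label vanishes. Since $\max\{|f_i|,|r_i|\}\ge|y_i|/2$, \eqref{eq:ai} shows that at almost every time there is a set $I'$ with
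\begin{equation}\label{eq:near}
\|f-f^{I'}\|+|\Ls-v_{I'}|\le CM\|g\| .
\end{equation}
Let $\gamma$ be the smallest distance between distinct points of $V\cup\{v_I\}_I$. We claim that
\begin{equation}\label{eq:thisI}
\|f-f^I\|^2\le C_1M^2\|g\|^2\qquad\text{whenever }|\Ls-v_I|\le\gamma/2 .
\end{equation}
If $I'=I$, this follows from \eqref{eq:near}. Otherwise \eqref{eq:near} gives $CM\|g\|\ge\gamma/2$, while the left side of \eqref{eq:thisI} is bounded.

Fix $0<\delta<\gamma/2$ with $2C_1\delta\le1$. At almost every time, either $\dot M=0$, or $\dot M=-\dot\Ls/\|g\|$ and $\Ls\notin V\cup\{v_I\}_I$. In the second case, \eqref{eq:near} and the semialgebraic part of Theorem~\ref{thm:lgi} give
\begin{align}
\dot M/M&\le-C\dot\Ls\big/\min_I|\Ls-v_I|,\label{eq:far}\\
\dot M&\le-CM^k|\Ls-v_I|^{-\theta}\dot\Ls\qquad\text{if }|\Ls-v_I|\le\delta .\label{eq:close}
\end{align}
Since the loss is monotone, time splits into at most $3\cdot2^n+1$ intervals of the three types below. It suffices to bound $M$ on each interval in terms of an upper bound $M_0\ge1$ for its value at the start of that interval.

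\textit{Type 1: the loss is at distance more than $\delta$ from every $v_I$.} By \eqref{eq:far}, $\log M$ increases by at most $C/\delta$.

\textit{Type 2: $v_I-\delta\le\Ls\le v_I$.} Choose $\delta_1\in(0,\delta]$ with $C(2M_0)^k\delta_1^{1-\theta}/(1-\theta)<M_0$. By \eqref{eq:close}, $M<2M_0$ as long as $v_I-\Ls\le\delta_1$. Afterwards, by \eqref{eq:far}, $\log M$ increases by at most $C\delta/\delta_1$.

\textit{Type 3: $v_I<\Ls\le v_I+\delta$.} Shift time so that the interval starts at $0$. Put $e=\Ls-v_I$ and $A=\sum_{i\in I}a_i\ge0$. By \eqref{eq:ai} and \eqref{eq:thisI},
\begin{equation}\label{eq:virial}
\dot A+2e=\frac1n\Big(\sum_{i\notin I}r_i^2-\sum_{i\in I}f_i^2\Big)\le C_1M^2\|g\|^2 .
\end{equation}
For $T$ in the interval, the identity $\dot e=-\|g\|^2$ gives
\[
\int_0^T\|g\|^2dt\le\delta,\qquad\int_0^Tt\|g\|^2dt\le\int_0^Te\,dt .
\]
The first bound implies $M(t)^2\le2M_0^2+2\delta t$. Integrating \eqref{eq:virial} and using $A(0)\le nM_0^2$, we get
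\[
2\int_0^Te\,dt\le nM_0^2+2C_1\delta M_0^2+2C_1\delta\int_0^Te\,dt .
\]
Hence $\int_0^Te\,dt\le Q:=(n+1)M_0^2$. As $e$ is non-increasing, $T\le Q/e(T)$. By Cauchy--Schwarz,
\begin{align*}
M(T)&\le M_0+\Big(\int_0^T(1+t)\|g\|^2dt\Big)^{1/2}\sqrt{\log(1+T)}\\
&\le M_0+\sqrt{(\delta+Q)\log\big(1+Q/e(T)\big)} .
\end{align*}
Substituting this into \eqref{eq:close} gives
\[
M(T)\le M_0+C\int_0^\delta\Big(M_0+\sqrt{(\delta+Q)\log(1+Q/s)}\Big)^ks^{-\theta}\,ds .
\]
The right side is finite and does not depend on $T$.

This bounds the length, so the path converges. Since $\int_0^\infty\|g\|^2dt<\infty$, the first part of \eqref{eq:ai} shows that $r_if_i=0$ at the limit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

\begin{proof}
If $\lambda=0$, then $\int_0^\infty\|\dot w_j\|^2dt\le C$. If $\lambda>0$, then $\int_0^\infty\|\dot\Delta_j\|^2dt\le C$ by \eqref{eq:H}. In both cases, on each bounded time interval, the curves $w_j$ are uniformly bounded and uniformly H\"older continuous with respect to $\|\cdot\|_\op$. Lemma~\ref{lem:obs} and the Arzel\`a--Ascoli theorem give the subsequence.

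In case (a), Theorem~\ref{thm:decay} bounds the length of $w_j$ with respect to $\|\cdot\|_\op$ by $C+B_0$. Case (b) implies (d) by Theorem~\ref{thm:orth}. Case (c) implies (d) by Theorem~\ref{thm:interp}, applied for large $j$ at a time $t_0$ with $\Ls_*(t_0)<\varepsilon_0$. In case (d), let $B$ be the supremum in the hypothesis. For each $T$ and all large $j$, Theorem~\ref{thm:opt} bounds the length on $[0,T]$ by $C(B+1)$.

So in every case, by Lemma~\ref{lem:obs}, the total variation of $O(w_j^{(t)})$ on $[0,T]$ is eventually at most a constant independent of $T$. Total variation is lower semicontinuous under pointwise limits, so the same bound holds for $O_*$.

Finally, suppose that $\lambda=0$ and $\Ls_*\to0$. Take $c$ and $\theta$ from Theorem~\ref{thm:lgi} for the radius $B+2$. Let $\varepsilon>0$ be so small that $\dist(v,V)=v$ on $[0,\varepsilon]$ and
\[
\varepsilon':=\frac{\varepsilon^{1-\theta}}{c(1-\theta)}<1 .
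\]
Choose $T$ with $\Ls_*(T)<\varepsilon$. For all large $j$, we have $\Ls(w_j^{(T)})<\varepsilon$ and $\|w_j^{(T)}\|_\op\le B+1$. By \eqref{eq:lgi}, the length from time $T$ until the first exit from the ball of radius $B+2$ is at most $\varepsilon'<1$. So the path never exits, and its entire length after $T$ is at most $\varepsilon'$.

By Theorem~\ref{thm:opt}, the limiting loss lies in $V\cap[0,\varepsilon]=\{0\}$. By Lemma~\ref{lem:obs}, $O(w_j^{(t)})$ varies by at most $C\varepsilon'$ on $[T,\infty)$, and so does $O_*$. Together with uniform convergence on $[0,T]$, this gives
\[
\limsup_j\ \sup_{t\ge0}\big|O(w_j^{(t)})-O_*(t)\big|\le2C\varepsilon' .
\]
Letting $\varepsilon\downarrow0$ completes the proof.
\end{proof}

\end{document}
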